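# A Short Proof of the Existence of Adversarial Perturbations for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—A theorem of Deka, Stipanović and Tomlin states that, under a matrix measure condition, the input of a recurrent neural network can be perturbed so that the hidden state diverges monotonically from its nominal trajectory. Their argument builds an implicit feedback law with the contraction mapping theorem. We show that one constant pulse suffices, and that the proof reduces to a single consequence of the triangle inequality, used twice. The proof holds in every norm and for every perturbation budget, and it needs neither second derivatives nor bounded states. It also covers the departure from the common initial state, which the original argument leaves out. The only case excluded is the one in which no admissible perturbation affects the state at all.

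*Index Terms*—Adversarial examples, Recurrent neural network, Matrix measure, Needle variation.

## I. Introduction

Small changes to the input of a neural network can change its output substantially [1], [2], and recurrent neural networks (RNNs) are no exception [3]. Deka, Stipanović and Tomlin [4] studied this as a control problem. Their main result [4, Theorem 1] says that if a certain matrix measure is negative, then some input perturbation drives the perturbed state monotonically away from the nominal one.

Their argument, the only one we know of, uses a Hessian bound and boundedness of the states to set up a contraction mapping. Its fixed point is applied as a feedback, and this feedback is shown to contribute nonnegatively to the growth of the Euclidean distance. Two points are left open. The feedback is zero when the two states coincide, as they do initially, so it never separates them by itself. Also, the sign computation is Euclidean, while the matrix measure may come from any norm, and [4, Example 1] uses the infinity norm.

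The closest precedent for our proof is an observation in [4, Section IV-A]: trajectories that have already separated keep diverging without any perturbation. This is Coppel's inequality [5]; see also [6, Theorem 5]. What remains is to separate them monotonically. We do this with a short pulse, the needle variation of optimal control [7]. Our one tool is the standard convexity property of norms that underlies matrix measures [8], [9]. It is usually applied with an infinitesimal step. Applied with a step equal to the time since the pulse began, it also handles the departure. This note contributes the following:

- A self-contained proof of [4, Theorem 1] in an arbitrary norm, with no fixed point, Hessian bound or state bound.
- An explicit perturbation, arbitrarily small and brief, that requires no knowledge of future inputs.
- As a supplement, short derivations of the feedback and dynamic results of [4].

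Section II fixes the setting. The entire proof of the main theorem is in Sections III-A and III-B. Section III-C contains the supplement, and Section IV treats the vanilla RNN.

## II. Perturbing the inputs of a recurrent network

As in [4], the nominal and perturbed states in $\mathbb{R}^n$ satisfy

$$\dot h_1=f(h_1,x),\qquad \dot h_2=f(h_2,x+\delta),\qquad h_1(0)=h_2(0). \tag{1}$$

We assume that $f$ and $\nabla_h f$ are continuous. The signals $x(t),\delta(t)\in\mathbb{R}^m$ are piecewise continuous and continuous from the right; measurable inputs are covered in Remark 3. We write as though solutions exist for all $t\ge0$. If they do not, the statements hold on their common interval of existence. A perturbation is *admissible* if $\|\delta(t)\|_2\le\rho$ for all $t$, where the budget $\rho\in(0,\infty]$ is arbitrary. The statement in [4] is the case $\rho=\infty$.

Put $e=h_2-h_1$ and

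$$A(t,e)=\int_0^1\nabla_h f\big(h_1(t)+\lambda e,\,x(t)\big)\,d\lambda .$$

Then $f(h_2,x)-f(h_1,x)=Ae$, so $\dot e=Ae$ whenever $\delta=0$. Fix any norm $\|\cdot\|$ on $\mathbb{R}^n$, with matrix measure $\mu(M)=\lim_{\theta\downarrow0}(\|I+\theta M\|-1)/\theta$. The hypothesis of [4, Theorem 1] is

$$\mu(-A(t,e))<0\quad\text{for all } t,e, \tag{2}$$

and its conclusion is that some $\delta$ makes $h_2$ diverge monotonically from $h_1$. Two clarifications are unavoidable.

First, the network must respond to its input. That is, there must be a time $t_0\ge0$ and a vector $u$ with $\|u\|_2\le\rho$ such that

$$v\doteq f\big(h_1(t_0),x(t_0)+u\big)-f\big(h_1(t_0),x(t_0)\big)\ne0. \tag{3}$$

If there is no such pair, then $h_1$ solves the perturbed equation for every admissible $\delta$, and uniqueness gives $h_2\equiv h_1$. This happens for $f(h,x)=h$, which satisfies (2). So (3), though tacit in [4], is necessary for the conclusion.

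Second, monotone divergence means that $\|e\|$ increases strictly from the moment it leaves zero. Condition (2) alone cannot give $\|e\|\to\infty$. For example, take $n=m=1$, initial state $0$, and $f(h,x)=4-(2+\sin x)\exp(-h)$. Then (2) and (3) hold. But every trajectory has $h(t)\ge t$, so $|\dot e|\le3\exp(-t)$ and $|e|\le3$ for every perturbation. We will obtain $\|e\|\to\infty$ when (2) holds uniformly.

## III. Existence of a diverging perturbation

### A. Lower-bounding the growth of a norm

*Proposition 1:* If a curve $z$ and its norm $\|z\|$ are differentiable at $t$, then at that time, for every real $\theta$,

$$\theta\,\frac{d}{dt}\|z\|\ \ge\ \|z\|-\|z-\theta\dot z\|. \tag{4}$$

**Proof** As $s\downarrow0$, we have $z(t-s\theta)=(1-s)z+s(z-\theta\dot z)+o(s)$. By the triangle inequality,

$$\|z(t)\|-\|z(t-s\theta)\|\ \ge\ s\big(\|z\|-\|z-\theta\dot z\|\big)+o(s).$$

Divide by $s$ and let $s\downarrow0$. $\square$

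The functions $e$ and $\|e\|$ are locally Lipschitz, so they are differentiable almost everywhere and are the integrals of their derivatives. Inequalities for derivatives below are meant almost everywhere.

### B. Constructing the perturbation

Take $t_0,u,v$ from (3), and use the pulse

$$\delta(t)=\begin{cases}u,& t_0\le t<t_1,\\ 0,&\text{otherwise,}\end{cases} \tag{5}$$

with $t_1$ to be chosen. Clearly $e=0$ on $[0,t_0]$.

*During the pulse, use (4) with $\theta=t-t_0$.* As $t\downarrow t_0$, continuity in (1) gives $\dot e=v+o(1)$, and hence $e=\theta v+o(\theta)$. The right side of (4) is therefore $\theta\|v\|+o(\theta)$. So, for $t_1$ close enough to $t_0$,

$$\frac{d}{dt}\|e\|\ \ge\ \tfrac12\|v\|>0\qquad\text{on }(t_0,t_1). \tag{6}$$

*After the pulse, use (4) with $\theta\downarrow0$.* Now $\dot e=Ae$, so the right side of (4) is at least $(1-\|I-\theta A\|)\,\|e\|$. Dividing by $\theta$ and passing to the limit,

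$$\frac{d}{dt}\|e\|\ \ge\ -\mu(-A)\,\|e\|\qquad\text{on }(t_1,\infty). \tag{7}$$

By (2) the right side is nonnegative. Hence $\|e\|\ge\|e(t_1)\|>0$, and the right side is in fact positive. Integrating (6), and integrating (7) after division by $\|e\|$, completes the proof of the main theorem.

*Theorem 1:* Consider (1) with any nominal input, any norm and any budget. Suppose that (2) and the necessary condition (3) hold. Then, for every $t_1>t_0$ sufficiently close to $t_0$, the admissible perturbation (5) makes $\|h_2-h_1\|$ zero on $[0,t_0]$ and strictly increasing on $[t_0,\infty)$. Moreover, for $t\ge t_1$,

$$\|e(t)\|\ \ge\ \tfrac12(t_1-t_0)\|v\|\,\exp\left(-\int_{t_1}^t\mu\big(-A(s,e(s))\big)\,ds\right).$$

In particular, if $\mu(-A)\le-c<0$ throughout, then $\|e(t)\|\to\infty$ at least exponentially.

*Remark 1 (real-time use):* The attacker can choose $t_1$ online, by keeping the pulse on no longer than $\|\dot e-v\|\le\|v\|/6$ continues to hold. Up to that time $\|e\|\ge\frac56\theta\|v\|$ and $\|e-\theta\dot e\|\le\frac13\theta\|v\|$, which gives (6). This test and (3) involve only the current states and input.

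*Remark 2 (local form):* Condition (2) was used only along the trajectory after the pulse. If it holds only for $\|e\|<R$, the separation increases strictly for as long as it stays below $R$.

*Remark 3 (measurable inputs):* Let $x$ be merely measurable and locally bounded. The necessary condition is now that one $u$ satisfies (3) on a set of times of positive measure, as one sees by testing a countable dense set of vectors $u$. By Lusin's theorem, this set contains a compact set $E$ of positive measure with $x|_E$ continuous. Let $t_0\in E$ be the essential infimum of $E$, and apply $u$ only on $E\cap[t_0,t_1)$. Near $t_0$ we have $\dot e=Ae+\mathbf 1_E\,(v+o(1))$. Variation of constants gives $e=\theta v+o(\theta)$, where $\theta>0$ is now the measure of $E\cap[t_0,t]$. Thus (6) holds when the pulse is on and (7) holds when it is off, so $\|e\|$ is again strictly increasing on $[t_0,\infty)$.

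### C. Feedback and dynamic computation of the perturbation

Theorem 1 needs no feedback, but feedback can be added after the pulse. In this subsection norms are Euclidean, $f$ is $C^2$, and $\nabla_xf$ is $L$-Lipschitz in $x$, which is the Hessian bound of [4]. Write

$$B(t,e,\delta)=\int_0^1\nabla_xf\big(h_1(t)+e,\,x(t)+\lambda\delta\big)\,d\lambda .$$

Then $\dot e=Ae+B\delta$, and

$$\tfrac12\frac{d}{dt}\|e\|^2\ \ge\ -\mu(-A)\|e\|^2+e^TB\delta. \tag{8}$$

The conclusions of Theorem 1 therefore persist if the pulse is followed by any admissible perturbation with $e^TB\delta\ge0$. The fixed-point feedback $\bar\delta=\alpha B(t,e,\bar\delta)^Te$ of [4] has this sign, since $e^TB\bar\delta=\alpha\|B^Te\|^2$. An explicit gradient step has it too, by the usual descent estimate of smooth optimization [10].

*Proposition 2:* Let $g=\nabla_xf(h_2,x)^Te$, and let $\alpha>0$ satisfy $\alpha L\|e\|\le1$. Then $\delta=\alpha g$ satisfies $e^TB\delta\ge\frac\alpha2\|g\|^2$.

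**Proof** Since $\|B-\nabla_xf(h_2,x)\|\le\frac L2\|\delta\|$, we have $e^TB\delta\ge\alpha\|g\|^2-\frac L2\|e\|\alpha^2\|g\|^2$. $\square$

For instance, the gain $\alpha=(1+L\|e\|+\|g\|/\rho)^{-1}$ gives an admissible feedback that is locally Lipschitz in $e$.

Finally, [4, Theorems 2 and 3] concern the dynamic law, with constant $\alpha,\epsilon>0$ and no budget,

$$\epsilon\dot\delta=\Phi_t(\delta)-\delta,\qquad \Phi_t(w)\doteq\alpha B(t,e(t),w)^Te(t). \tag{9}$$

Inequality (4) applies here as well, with $\theta=-\epsilon$, and it replaces the converse Lyapunov theorem used in [4]. Tracking estimates of this kind are known in contraction theory [11]–[13], and we claim no novelty for the method. The following statement makes explicit the uniform bounds on which the arguments in [4] rely.

*Theorem 2:* Consider (1) and (9) on $[0,T)$, where $T\le\infty$. Suppose that $x$ is Lipschitz and that both states remain in a set $\mathcal K$ of finite diameter $R$. Suppose that on $\mathcal K\times\mathbb{R}^m$ the function $f$ is bounded and $\nabla_xf$ is bounded and Lipschitz. Let $\alpha LR\le1$.

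(a) Each $\Phi_t$ has a unique fixed point $\bar\delta(t)$. For a constant $C$ independent of $\epsilon$ and $\delta(0)$, the error $y=\delta-\bar\delta$ satisfies

$$\|y(t)\|\le\exp\left(-\frac{t}{2\epsilon}\right)\|y(0)\|+4C\epsilon. \tag{10}$$

(b) Suppose also that $\mu(-A)<0$ along the trajectory, and that for some $p,r>0$ we have $\alpha\|\nabla_xf(h_2,x)^Te\|\ge p$ whenever $\|e\|\ge r$. If $\|e(t')\|\ge r$, and $\epsilon$ is small enough that the right side of (10) at $t'$ is at most $p/3$, then $\|e\|$ is strictly increasing on $[t',T)$.

**Proof** This is given in the Appendix.

The bound involving $p$ is the uniform version of [4, Assumption 1]. This uniformity, the threshold $r$ and the smallness of $\epsilon$ are all used in the argument for [4, Theorem 3].

## IV. Example: the vanilla RNN

Let $f(h,x)=\big(\tanh(Uh+Wx+b)-h\big)/\Delta$ with $\Delta>0$. Since $\tanh$ is injective, (3) holds at $t_0=0$ for every nominal input and every $u$ within the budget such that $Wu\ne0$.

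For this network the local form in Remark 2 is the relevant one. Indeed, $Ae=-e/\Delta+O(1)$ as $\|e\|\to\infty$, so (2) cannot hold on all of $\mathbb{R}^n$.

As a concrete case, take $U=2I$, $W=I$, $b=0$, $x\equiv0$ and initial state $0$. Then

$$A=\frac1\Delta\operatorname{diag}\left(\frac{\tanh(2e_i)}{e_i}-1\right),$$

where the quotient is read as $2$ at $e_i=0$. The quotient decreases in $|e_i|$, and $\tanh(1.8)>0.9$. So, in the infinity norm, $\mu(-A)$ is uniformly negative on $\|e\|_\infty\le0.9$. A short pulse of arbitrarily small nonzero amplitude therefore raises $\|e\|_\infty$ strictly from $0$ to $0.9$ in finite time.

## V. Conclusion

Under the matrix measure condition of [4], monotone divergence can be achieved exactly when some admissible perturbation affects the state, and one constant pulse then achieves it. The proof is inequality (4), taken with a finite step during the pulse and an infinitesimal step afterwards. As in [4], the guarantee concerns hidden states. Whether the predicted class changes also depends on the output layer.

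## Appendix

**Proof of Theorem 2:** (a) Since $f$ is bounded, $h_2$ and $e$ are Lipschitz in time, with constants independent of $\epsilon$ and $\delta(0)$. Also, $B$ is $(L/2)$-Lipschitz in its last argument and $\|e\|\le R$. The hypotheses on $x$ and $\nabla_xf$ then give a constant $C$, also independent of $\epsilon$ and $\delta(0)$, such that

$$\|\Phi_t(w)-\Phi_s(w')\|\le\tfrac12\|w-w'\|+C|t-s|.$$

By Banach's theorem, $\Phi_t$ has a unique fixed point $\bar\delta(t)$. Taking $w=\bar\delta(t)$ and $w'=\bar\delta(s)$ shows that $\bar\delta$ is $2C$-Lipschitz. From (9),

$$y+\epsilon\dot y=\Phi_t(\delta)-\Phi_t(\bar\delta)-\epsilon\,\frac{d\bar\delta}{dt}.$$

So (4) with $\theta=-\epsilon$ gives

$$\epsilon\frac{d}{dt}\|y\|\ \le\ \|y+\epsilon\dot y\|-\|y\|\ \le\ -\tfrac12\|y\|+2C\epsilon .$$

Multiplying by $\exp(t/(2\epsilon))$ and integrating yields (10).

(b) Let $t\ge t'$ be a time at which $\|e\|\ge r$. Then $p\le\|\Phi_t(0)\|\le\frac32\|\bar\delta\|$, so $\|y\|\le p/3\le\frac12\|\bar\delta\|$. Both $\delta$ and $\Phi_t(\delta)$ thus lie within $\frac12\|\bar\delta\|$ of $\bar\delta\ne0$, and each makes an angle of at most $\pi/6$ with it. Hence $\alpha\,e^TB\delta=\Phi_t(\delta)^T\delta>0$. By (8), the $C^1$ function $\|e\|^2$ has a positive derivative at every such time. Therefore $\|e\|$ never falls below $r$ after $t'$, and it increases strictly on $[t',T)$. $\square$
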